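# On the number of iterations of the anisotropic mean shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean shift can be run with a separate weight and bandwidth matrix for every sample, but it has remained open how to choose them and what they can gain. We show that they can reduce the number of iterations exponentially. Let the density have Hölder smoothness $\beta>3$ and nondegenerate critical points on a fixed regular upper level set, and let the profile be convex, smooth and rapidly decreasing. From $n$ samples we construct weights and matrices for which the density estimate attains the optimal uniform rate on that set. After $O(\log n)$ iterations the set is clustered as accurately as by the exact gradient flow of a higher-order kernel estimate, up to any given negative power of $n$. If two clusters are separated at a saddle point by a curved boundary, in a precise and generic sense, the logarithmic order is optimal. In that case every isotropic mean shift with polynomially small density and clustering errors needs polynomially many iterations, whatever its weights and bandwidths.

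*Keywords:* Mean shift; Local structure; Bandwidth matrix; Iteration complexity; Modal clustering

## 1. Introduction

The mean shift of Fukunaga and Hostetler [1] looks for the modes of a density by repeatedly replacing a point with a weighted average of the samples. Points that arrive at the same mode form a cluster. Since Refs. [2,3] it has been a standard tool in segmentation, filtering and tracking.

Let $x_1,\dots,x_n$ be independent samples from a density $f$ on $\mathbb R^m$. Ref. [2] gives each sample a weight, Ref. [4] a scalar bandwidth, and Refs. [5,6] a bandwidth matrix. Li, Hu and Wu [7] allowed both an arbitrary weight $w_i$ and an arbitrary positive definite matrix $\Sigma_i$. For convex profiles they proved convergence when the estimate has finitely many critical points. Their experiments suggested that weights speed up the iteration and that matrices improve the clusters. They left the choice of the $\Sigma_i$ open (Remark 2 of Ref. [7]).

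For a fixed sample and the usual kernels, convergence is now settled. Ref. [8] proves it, with rates, for convex profiles whose kernels are subanalytic with Lipschitz gradient. Refs. [9,10] show that the finiteness hypothesis of Ref. [7] always holds for the Gaussian kernel. When the sample grows, two limitations remain.

1. *Accuracy is paid for with iterations.* With a common bandwidth $h$, the mean shift is an Euler scheme for a gradient flow, with steps of order $h^2$. Its consistency [11,12] rests on these steps tending to zero. With the usual bandwidths, travelling a fixed distance then takes a power of $n$ iterations. The risk bounds in Refs. [13,14] concern the exact flow and do not count iterations. Accelerations such as those in Ref. [15] change the algorithm.

2. *The benefit of anisotropy is unproved.* Ref. [16] interprets the anisotropic iteration as a quasi-Newton method. We know of no result that says which such methods can be obtained, or that separates bandwidth matrices from all choices of scalar bandwidths.

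This paper addresses both, on a fixed upper level set and under the smoothness and nondegeneracy conditions stated below. The main observation is that the density estimate and the matrix that scales the step can be prescribed independently. One iteration can thus be made to follow the gradient flow of an accurate estimate for a time that does not shrink with $n$, and $O(\log n)$ iterations suffice. Isotropic iterations cannot follow a curved cluster boundary in this way.

Section 2 fixes the setting. Section 3 constructs the weights and matrices and proves the convergence bound. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

We use the Euclidean norm for vectors and the operator norm for matrices. The norm $\|u\|_{C^j(E)}$ is the supremum over $E$ of the derivatives of $u$ of order at most $j$, with $E=\mathbb R^m$ if omitted. Balls $B(p,\rho)$ are closed.

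**Definition 1.** A *profile* is a nonnegative, nonincreasing, convex $C^1$ function $k$ on $[0,\infty)$ with $\int k(\|x\|^2)\,dx=1$. It is *smooth* if it is $C^\infty$ and, together with all its derivatives, decays faster than every power.

The Gaussian profile is smooth. Put $K(x)=k(\|x\|^2)$ and $G(x)=-2k'(\|x\|^2)$. For a function $F$, a positive definite matrix $H$ and a number $\sigma>0$, write
$$F^H(x)=(\det H)^{1/2}F(H^{1/2}x),\qquad F_\sigma(x)=\sigma^{-m}F(x/\sigma).$$
With $H_i=\Sigma_i^{-1}$, the estimate of Ref. [7] is
$$\hat f(x)=\sum_{i=1}^n w_iK^{H_i}(x-x_i),\qquad w_i>0,\quad \sum_i w_i=1. \tag{1}$$
Let $L_i(x)=w_iG^{H_i}(x-x_i)H_i$ and $A(x)=\sum_iL_i(x)$. The matrix $A(x)$ is positive definite or zero. The mean shift is $y_{j+1}=T(y_j)$, where
$$T(x)=A(x)^{-1}\sum_iL_i(x)x_i=x+A(x)^{-1}\nabla\hat f(x), \tag{2}$$
and $T(x)=x$ if $A(x)=0$. Convexity of $k$ gives the familiar bound [7,17]
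$$\hat f(x+w)\ge \hat f(x)+\nabla\hat f(x)^Tw-\tfrac12w^TA(x)w\qquad(w\in\mathbb R^m). \tag{3}$$
In particular, with $s=T(x)-x$,
$$\hat f(x+ts)\ge\hat f(x)+\tfrac t2\,s^TA(x)s\qquad(0\le t\le1). \tag{4}$$

**Definition 2.** The estimate has *anisotropy at most* $\eta\in[0,1)$ if every $H_i$ is a positive multiple of a matrix $B$ with $\|B-I\|\le\eta$. It is *isotropic* if this holds with $\eta=0$.

**Remark 1.** Such matrices form a convex cone, so a nonzero $A(x)$ has the same form. Isotropic estimates may have arbitrary weights and a different bandwidth at every sample.

Throughout, $f$ has bounded continuous derivatives up to order three. It therefore vanishes at infinity. We fix a level $0<\lambda<\max f$ and study the compact set $S=\{f\ge\lambda\}$. We assume that the critical points of $f$ in $S$ are nondegenerate and that none lies on $\{f=\lambda\}$.

Choose $\mu>0$ so that all Hessian eigenvalues at these critical points have modulus at least $4\mu$. Fix $\rho>0$ so small that the balls $B(p,\rho)$ around them are disjoint, lie in $S$, and satisfy
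$$\|\nabla^2f(x)-\nabla^2f(p)\|\le\mu\qquad\text{for }x\in B(p,\rho).$$

Let $\Gamma^g_t$ be the flow of $\dot x=\nabla g(x)$. The true destination of $x\in S$ is the critical point $\omega(x)=\lim_{t\to\infty}\Gamma^f_t(x)$. Writing $\Pr(E)=\int_Ef$, define
$$\begin{aligned}\mathrm{err}_N&=\Pr\{x\in S:\ \|T^N(x)-\omega(x)\|>\rho\},\\ \mathrm{err}(g)&=\Pr\{x\in S:\ \limsup_{t\to\infty}\|\Gamma^g_t(x)-\omega(x)\|>\rho\}.\end{aligned} \tag{5}$$
The first is the clustering error after $N$ iterations. The second is the error of the ideal procedure that follows the gradient lines of $g$ exactly and forever.

## 3. Convergence

Fix $0<a<1/m$ and put $h=n^{-a}$. This scale is coarser than the spacing of the samples.

**Definition 3.** A scalar, vector or matrix function $u$ on $\mathbb R^m$, depending on $n$, is *$h$-smooth* if $\|D^ju\|_\infty\le C_jh^{-j}$ for all $j\ge0$, with nonrandom $C_j$ independent of $n$. A *pilot* is an estimate $g=g_n$ such that, almost surely, $\|g-f\|_{C^2}\to0$ and $g,Dg,D^2g,D^3g$ are $h$-smooth for large $n$.

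A pilot need not be positive or have the form (1). Let $L$ be a nonrandom bound for the $C^3$ norms of $f$ and $g$. Our first two results are the following.

**Theorem 1.** *Let $k$ be smooth, let $g$ be a pilot, and let $0<\theta<1$. There is $\tau_0>0$ with the following property. Fix $0<\eta<1$, $0<\tau\le\tau_0\eta$ and $q\ge1$. Let $Q$ be an $h$-smooth field of symmetric matrices, possibly depending on the sample, with $\|Q(x)-I\|\le\theta\eta$. Then almost surely, for all large $n$, there is an estimate (1) of anisotropy at most $\eta$ such that*
$$\|\hat f-g\|_{C^2(S)}\le n^{-q},\qquad \big\|T-(\mathrm{id}+\tau Q^{-1}\nabla g)\big\|_{C^1(S)}\le n^{-q}. \tag{6}$$

**Theorem 2.** *Let $k$ be smooth and let $g$ be a pilot. There are $c,C>0$ with the following property. Fix $0<\eta<1$ and $q\ge1$. Almost surely, for all large $n$, there is an estimate (1) of anisotropy at most $\eta$ such that:*

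*(i) $\|\hat f-g\|_{C^2(S)}\le n^{-q}$, and the mean shift converges from every point of $S$.*

*(ii) For every $N\ge0$,*
$$\mathrm{err}_N\le \mathrm{err}(g)+Ce^{-c\eta N}+n^{-q}. \tag{7}$$
*Outside a set whose probability obeys the same bound, every $x\in S$ satisfies*
$$\|T^N(x)-\omega(x)\|\le C\|\nabla\hat f-\nabla f\|_{C^0(S)}+Ce^{-c\eta N}.$$

*(iii) $\mathrm{err}(g)\le C\|\nabla g-\nabla f\|_\infty^{\,c}$.*

**Corollary 1.** *Suppose also that $f$ belongs to the Hölder class $C^\beta(\mathbb R^m)$ with $\beta>3$, and put $r_n=(\log n/n)^{1/(2\beta+m)}$. With a suitable higher-order kernel estimate of bandwidth $r_n$ as pilot, the estimate of Theorem 2 satisfies, almost surely for large $n$,*
$$\|\hat f-f\|_{C^j(S)}\le Cr_n^{\beta-j}\qquad(j=0,1,2),$$
$$\mathrm{err}_N\le\mathrm{err}(g)+2n^{-q}\le n^{-c}\qquad\text{for all }N\ge Cq\eta^{-1}\log n .$$

Some remarks precede the proofs.

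**Remark 2.** The rates $r_n^{\beta-j}$ are the optimal uniform rates for a density and its derivatives [18]. Part (iii) is crude, but it needs no transversality assumption on the flow. By (7), any sharper polynomial bound for the exact flow of the pilot passes to $O(\log n)$ mean shift iterations.

**Remark 3.** Every $h$-smooth symmetric field with eigenvalues in a fixed compact subset of $(0,\infty)$ is a constant multiple of an admissible $Q$, for $\theta$ and $\eta$ close to one. Theorem 1 thus realizes every such preconditioned gradient method, with a small fixed step, as a mean shift.

**Remark 4.** Kernels of width $\sigma$ and total weight $w$ contribute about $w/\sigma^2$ to $A$. We use all dyadic widths and give width $\sigma$ a weight $O(\sigma^3)$. This resolves the details of $g$ and keeps $A$ bounded. A last layer of narrow anisotropic kernels has weight of order $\sigma^2$. It hardly changes $\hat f$, but it lets us prescribe $A$. The construction uses $f$ only through the size of finitely many tuning constants.

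**Remark 5.** Several tools are borrowed. Correcting a positive mixing density to remove bias is done in Ref. [19]. Approximation by signed sums of Gaussians at many scales appears in Ref. [20]. Lemma 1 is a simple form of positive quadrature on scattered points, as in Ref. [21]. Writing a system with a Lyapunov function as a matrix times a gradient is a theme of Ref. [22]. Lemma 2 needs this matrix to be symmetric and smooth across critical points.

**Lemma 1.** *For each $s$ there is an integer $\ell$ with the following property. Cut a cube of side $\Delta$ into $\ell^m$ equal subcubes and choose one point $z$ in each. There are positive numbers $v_z$ such that, for all $F\in C^s$,*
$$\Big|\sum_zv_zF(z)-\int_{\rm cube}F\Big|\le C_s\Delta^{m+s}\|D^sF\|_\infty .$$

**Proof.** Rescale to $\Delta=1$. Let the vector $e(x)$ list an orthonormal basis of the polynomials of degree less than $s$. As $\ell\to\infty$, uniformly in the chosen points,
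$$M=\ell^{-m}\sum_ze(z)e(z)^T\to I,\qquad d=\int e-\ell^{-m}\sum_ze(z)\to0 .$$
The weights $v_z=\ell^{-m}(1+e(z)^TM^{-1}d)$ are therefore positive for large $\ell$. They integrate these polynomials exactly, and Taylor's formula gives the bound. ∎

**Proof of Theorem 1.** Fix $a<a'<a''<1/m$. Let $\sigma_0$ be a small constant and put $\sigma_j=2^{-j}\sigma_0$. Choose $J=O(\log n)$ so that $\sigma:=\sigma_J\in(n^{-a'}/2,n^{-a'}]$. Put $\Delta=n^{-a''}$.

Let $V$ be the union of the lattice cubes of side $\Delta$ that meet $\{g\ge\lambda/4\}$. Let $\chi=\vartheta\circ g$, where $\vartheta$ is smooth, takes values in $[0,1]$, vanishes below $\lambda/2$ and equals one above $3\lambda/4$. For large $n$ we have $f,g\ge\lambda/5$ on $V$ and $\chi=1$ near $S$. The support of $\chi$ is at distance at least $\lambda/(4L)$ from $V^c$. Also $\chi$ is $h$-smooth and has bounded $C^3$ norm.

We use two facts about a Schwartz function $F$ and a scale $t\le1$. If the moments of $F$ of orders $1,\dots,s-1$ vanish, Taylor's formula gives
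$$\Big\|F_t*u-\Big(\int F\Big)u\Big\|_\infty\le C_st^s\|D^su\|_\infty. \tag{8}$$
For any such $F$, with no condition on its moments, rapid decay gives
$$\big\|D^i\big(F_t*(1_{V^c}u)\big)\big\|\le C_{i,s}t^s\|u\|_\infty\quad\text{on }\operatorname{supp}\chi,\quad\text{for all }i,s. \tag{9}$$
Call a function *negligible* if its $C^2(S)$ norm is $O(n^{-s})$ for every $s$.

*Step 1: isotropic layers.* Let $\mathcal F$ be the Fourier transform, normalized so that $\mathcal FK(0)=1$. Choose $\varphi$ such that $\mathcal F\varphi$ is real, even and smooth, equals one near the origin, and is supported in a closed ball around the origin on which $\mathcal FK>0$. Define Schwartz functions by
$$\mathcal F\Phi(\xi)=\frac{\mathcal F\varphi(\xi)}{\mathcal FK(\xi)},\qquad \mathcal F\Psi(\xi)=\frac{\mathcal F\varphi(\xi)-\mathcal F\varphi(2\xi)}{\mathcal FK(\xi)} .$$
Then $\int\varphi=\int\Phi=1$. All moments of $\Psi$ vanish, as do the moments of $\varphi$ of positive order. By (8) there is $C_1$ such that $\|\Psi_t*u\|_\infty\le C_1t^3/2$ whenever $\|D^3u\|_\infty\le L+1$.

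Put $\gamma=\int G>0$ and
$$c_*=\frac{\sigma^2}{\gamma\tau},\qquad c_j=C_1\sigma_j^3\quad(1\le j\le J),\qquad c_0=c_*+\sum_{j=1}^Jc_j .$$
For a bounded continuous $u$, define
$$\nu_0=\Phi_{\sigma_0}*u-c_0,\qquad \nu_j=\Psi_{\sigma_j}*u+c_j\quad(1\le j\le J).$$
The Fourier transforms telescope, so
$$\sum_{j=0}^JK_{\sigma_j}*\nu_j=\varphi_\sigma*u-c_* . \tag{10}$$

We will place these kernels only in $V$, and so must compensate for the omitted part
$$E[u]=\sum_{j=0}^JK_{\sigma_j}*(1_{V^c}\nu_j).$$
By (9), on $\operatorname{supp}\chi$,
$$\|D^iE[u]\|\le C_i\sigma_0(1+\|u\|_\infty),\qquad |E[u]-E[u']|\le C\sigma_0\|u-u'\|_\infty .$$
For small $\sigma_0$, the map $u\mapsto g+\chi E[u]$ is thus a contraction in the supremum norm. From now on $u$ is its fixed point. The same bounds show that $u$ is $h$-smooth and that $\|u-g\|_{C^3}\le C\sigma_0$. Hence, for small $\sigma_0$ and large $n$,
$$\nu_0=g+O(\sigma_0)>0\ \text{ on }V,\qquad c_j/2\le\nu_j\le2c_j\quad(j\ge1). \tag{11}$$

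Now $V\subset\{f\ge\lambda/5\}$, a compact set of probability less than one. We can therefore fix $\sigma_0$, independently of $\eta,\tau,q$ and $Q$, so that $\int_V\sum_j\nu_j$ also stays below a constant less than one.

Near $S$ we have $u-E[u]=g$. By (8), $\varphi_\sigma*u-u$ is negligible, because $\sigma/h\le n^{a-a'}$. So (10) gives
$$\sum_{j=0}^JK_{\sigma_j}*(1_V\nu_j)=g-c_*+\text{negligible}. \tag{12}$$

These layers contribute $\alpha(x)I$ to the matrix $A$, where
$$\alpha=\sum_{j=0}^J\sigma_j^{-2}\,G_{\sigma_j}*(1_V\nu_j).$$
We have
$$0\le\alpha\le C_2,\qquad \|D\alpha\|_\infty=O(\log n),\qquad \|D^s(\chi\alpha)\|_\infty\le C_s\sigma^{-2}h^{-s}, \tag{13}$$
with $C_2$ independent of $n,\eta,\tau,q$ and $Q$. Indeed, by (11) the $j$th term is $O(\sigma_j)$ and its gradient is $O(1)$. For the last bound, remove the factor $1_V$ by (9), and let the derivatives fall on the $h$-smooth function $u$.

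*Step 2: the anisotropic layer.* Choose symmetric matrices $E_1,\dots,E_d$ of norm at most one whose convex hull contains $\{\|E\|\le\theta\}$ in its interior. The linear map $b\mapsto(\sum b_l,\sum b_lE_l)$ is onto $\mathbb R\times\mathrm{Sym}_m$, where $\mathrm{Sym}_m$ is the space of symmetric matrices.

Each interior point of the hull is a convex combination of the $E_l$ with positive coefficients. These coefficients can be chosen smoothly: choose them locally as affine functions and glue by a partition of unity. Apply this to $(Q(x)-I)/\eta$, and put $B_l=I+\eta E_l$. We obtain an $h$-smooth vector $\pi(x)$ with
$$\sum_l\pi_l=1,\qquad\sum_l\pi_lB_l=Q,\qquad\pi_l\ge\pi_*>0,$$
where $\pi_*$ depends only on $m$ and $\theta$.

Define a kernel $\mathcal M$, whose values are linear maps $\mathbb R^d\to\mathbb R\times\mathrm{Sym}_m$, by
$$\mathcal M(x)b=\Big(\sum_lb_lK^{B_l}(x),\ \gamma^{-1}\sum_lb_lG^{B_l}(x)B_l\Big).$$
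Its integral is $b\mapsto(\sum b_l,\sum b_lB_l)$. This map has a right inverse $R$ with $\|R\|\le C/\eta$, where $C$ depends only on $m$ and $\theta$. Thus $\mathcal F\mathcal M(\xi)R$ is invertible near $\xi=0$. Take $\tilde\varphi$ like $\varphi$, but with $\mathcal F\tilde\varphi$ supported in that neighbourhood, and put
$$\mathcal F\Theta(\xi)=\mathcal F\tilde\varphi(\xi)\,R\,\big(\mathcal F\mathcal M(\xi)R\big)^{-1}.$$
Then $\Theta$ is a real Schwartz kernel with $\int\Theta=R$ and $\mathcal M*\Theta=\tilde\varphi\,\mathrm{Id}$. Define
$$v=(1,\ Q-\tau\chi\alpha I)-\mathcal M_\sigma*\pi,\qquad b=\pi+\Theta_\sigma*v .$$

By (8) and (13), $\|v\|_\infty\le C_2\tau+o(1)$ and $\sigma\|Dv\|_\infty=o(1)$. Another use of (8) gives $\Theta_\sigma*v=Rv+o(1)$. Therefore
$$b_l\ge\pi_*-CC_2\tau/\eta-o(1)>0$$
for large $n$, if we take $\tau_0=\pi_*/(2CC_2)$.

Moreover $\|D^sv\|_\infty\le C_s\sigma^{-2}h^{-s}$, so $\tilde\varphi_\sigma*v-v$ is negligible. Together with (9), this gives
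$$\mathcal M_\sigma*(1_Vb)=(1,\ Q-\tau\alpha I)+\text{negligible}. \tag{14}$$

For each $l$, add a layer of kernels with matrix $H=B_l/\sigma^2$ and mixing density $c_*1_Vb_l$. By (14) and the choice of $c_*$, these layers contribute $c_*$ to the density and $Q/\tau-\alpha I$ to $A$, up to negligible terms. In view of (12), the whole continuous mixture has density $g$ and matrix $A=Q/\tau$ on $S$, again up to negligible terms.

*Step 3: passing to the sample.* Fix a large $s$ and take $\ell$ from Lemma 1. A lattice cube of side $\Delta/\ell$ inside $\{f\ge\lambda/5\}$ contains on average at least $cn^{1-ma''}$ samples. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for large $n$ all these cubes contain more than $J+1+d$ samples.

We can thus give each of the $J+1+d$ layers its own sample in every subcube of $V$. A sample $z$ receives the matrix of its layer. Its weight is $v_z$ from Lemma 1 times the mixing density of that layer at $z$. This weight is positive.

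The derivatives of order $i$ of every mixing density are $O(\sigma^{-i})$. By Lemma 1, replacing the integrals with these sums changes the density and $A$, in $C^2$ norm, by at most
$$C(\log n)\,\Delta^s\sigma^{-s-m-4}.$$
This is $O(n^{-q-1})$ for large $s$.

The total weight assigned is $\int_V\sum_j\nu_j+o(1)<1$. Share the remaining weight equally among the unused samples, and give them $H_i=n^{-2q-2}I$. They contribute $O(n^{-q-1})$ to $\hat f$ and $A$ in $C^2$ norm.

We now have an estimate (1) of anisotropy at most $\eta$ with
$$\|\hat f-g\|_{C^2(S)}+\|A-Q/\tau\|_{C^2(S)}=O(n^{-q-1}).$$
Since $Q^{-1}$ is bounded and $\|DQ\|_\infty=O(n^a)$ with $a<1$, formula (2) gives (6). ∎

For Theorem 2 we need two facts about gradient flows.

**Lemma 2.** *There are $\tau_1,C>0$, depending only on $L$ and $m$, such that for every pilot $g$ and $0<\tau\le\tau_1$,*
$$\Gamma^g_\tau(x)=x+\tau P(x)\nabla g(x),$$
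*where $P$ is symmetric and $h$-smooth and $\|P-I\|\le C\tau$.*

**Proof.** Write $v=\nabla g(x)$, $M=\nabla^2g(x)$, $\Gamma_t=\Gamma_t^g(x)$ and $Y_t=D\Gamma^g_t(x)$. Let $e_1,\dots,e_m$ be the coordinate vectors. Since $\nabla g(\Gamma_t)=Y_tv$,
$$\nabla^2g(\Gamma_t)=M+\sum_lv_lU_{l,t},\qquad U_{l,t}=\int_0^tD(\nabla^2g)(\Gamma_s)[Y_se_l]\,ds .$$
Apply variation of constants to $\dot Y_t=\nabla^2g(\Gamma_t)Y_t$. This gives
$$\Gamma_\tau-x=\int_0^\tau Y_tv\,dt=\tau\Big(P_0v+\sum_lv_lN_lv\Big),$$
where
$$P_0=\frac1\tau\int_0^\tau e^{tM}dt,\qquad N_l=\frac1\tau\int_0^\tau\!\!\int_0^te^{(t-s)M}U_{l,s}Y_s\,ds\,dt .$$
Here $P_0=I+O(\tau)$ is symmetric and $N_l=O(\tau^2)$. Split $N_l=S_l+W_l$ into its symmetric and antisymmetric parts, and set
$$P=P_0+\sum_l\big[v_lS_l+(W_lv)e_l^T+e_l(W_lv)^T\big].$$
This matrix is symmetric and equals $I+O(\tau)$. Since $v^TW_lv=0$, we have $Pv=P_0v+\sum_lv_lN_lv$, as required.

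Differentiating the flow equation and using Gronwall's inequality inductively gives $\|D^j\Gamma^g_t\|_\infty\le C_jh^{1-j}$ for $j\ge1$ and $t\le1$. Hence $Y_t$ is $h$-smooth, and composition with $\Gamma^g_t$ preserves $h$-smoothness. So do products, matrix exponentials and integrals over $t$. Only derivatives of $g$ up to order three occur in $P$, so $P$ is $h$-smooth. ∎

**Lemma 3.** *There are $\kappa,C>0$ such that the following hold whenever $\|g-f\|_{C^2}$ is small enough.*

*(a) For each mode $p\in S$ of $f$, the flow $\Gamma^g_t$ maps each of $B(p,\rho/2)$ and $B(p,\rho)$ into itself, and $\|D\Gamma^g_t\|\le e^{-2\mu t}$ there.*

*(b) The set of $x\in S$ for which $\Gamma^g_t(x)$ lies in no ball $B(p,\rho/2)$ around a mode has probability at most $Ce^{-\kappa t}$.*

**Proof.** We may assume $\|\nabla^2g-\nabla^2f(p)\|\le2\mu$ on $B(p,\rho)$, for every critical point $p\in S$ of $f$. At a mode this gives $\nabla^2g\preceq-2\mu I$ on the ball. Since $\nabla g(p)$ is small, also $(x-p)^T\nabla g(x)<0$ for $\rho/2\le\|x-p\|\le\rho$. This proves (a).

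Let $p$ be a critical point that is not a mode. Let $Z_p(t)$ be the set of points whose trajectories stay in $B(p,\rho)$ during $[0,t]$. Let $\mathcal J$ be the matrix obtained from $\nabla^2f(p)$ by replacing each eigenvalue with its sign. The difference $z$ of two trajectories in the ball satisfies
$$\frac{d}{dt}z^T\mathcal Jz\ge4\mu\|z\|^2\ge4\mu\,z^T\mathcal Jz .$$
If $z(0)$ is parallel to a fixed eigenvector with positive eigenvalue, then $\|z(t)\|\ge e^{2\mu t}\|z(0)\|$. Each line in that direction therefore meets $Z_p(t)$ in a set of diameter at most $2\rho e^{-2\mu t}$. By Fubini's theorem, $\operatorname{vol}Z_p(t)\le Ce^{-2\mu t}$.

The set $S$ is forward invariant, because $\nabla f^T\nabla g>0$ on $\{f=\lambda\}$. In $S$, outside the balls $B(p,\rho/2)$ around all critical points, $\|\nabla g\|$ is bounded below. A trajectory therefore spends a bounded total time there.

Say that a *visit* begins when the trajectory reaches $B(p,\rho/2)$ for a critical point $p$ that is not a mode, and ends when it next reaches the boundary of $B(p,\rho)$. Each completed visit increases $g$ by a fixed amount. The number of visits is thus bounded.

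Suppose that the trajectory of $x$ has reached no ball $B(p,\rho/2)$ around a mode by time $t$. Let $[s_i,t_i]$ be its visits, cut off at $t$. They cover $[0,t]$ except for a bounded total length. Put $\Lambda=(mL+1)/(2\mu)$, enlarging $L$ if necessary so that it bounds $\nabla^2g$.

If $t_i-s_i<\Lambda s_i+\delta t$ for all $i$, induction on $i$ gives $t\le C'(1+\delta t)$, with $C'$ independent of $\delta$. This is impossible for $\delta=1/(2C')$ and large $t$. So some visit has length at least $\Lambda s_i+\delta t$. With $j=\lceil s_i\rceil$,
$$\Gamma^g_j(x)\in Z_p(\Lambda j+\delta t-\Lambda-1).$$
The inverse of $\Gamma^g_j$ expands volume by at most $e^{mLj}$. Summing over $p$ and $j$, the volume of all such $x$ is at most
$$C\sum_{j\ge0}e^{mLj-2\mu(\Lambda j+\delta t)}\le Ce^{-2\mu\delta t}.$$
This proves (b). ∎

Taking $g=f$ shows that $\omega(x)$ is a mode for almost every $x\in S$, and that $\omega=p$ on the ball $B(p,\rho)$ around a mode.

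**Proof of Theorem 2.** Take $\theta=1/2$, $\tau=c\eta$ with a small constant $c$, and $Q=P^{-1}$ with $P$ from Lemma 2. Then $Q$ is $h$-smooth and $\|Q-I\|\le\eta/2$. Apply Theorem 1 with the exponent $q'=(q+1)(1+L/\kappa)$. We get
$$\|\hat f-g\|_{C^2(S)}\le n^{-q'},\qquad\|T-\Gamma^g_\tau\|_{C^1(S)}\le n^{-q'}.$$

As $n\to\infty$, $T$ tends uniformly on $S$ to $\Gamma^f_\tau$, which maps $S$ into a compact subset of $\{f>\lambda\}$. Hence $T(S)\subset S$ for large $n$. The critical points of $\hat f$ in $S$ are then nondegenerate, so they are finite in number.

The argument of Ref. [7] now applies. By (4) the steps tend to zero. The limit points of an orbit thus form a connected set of critical points, which must be a single point. This proves (i).

On the ball $B(p,\rho)$ around a mode, $\|DT\|\le e^{-2\mu\tau}+n^{-q'}\le e^{-\mu\tau}$. Also $T(p)\to p$. So for large $n$, $T$ is a contraction of this ball into itself. Its fixed point $\hat p$ is a critical point of $\hat f$, and
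$$3\mu\|\hat p-p\|\le\|\nabla f(\hat p)\|\le\|\nabla\hat f-\nabla f\|_{C^0(S)} .$$

Let $j=\min\{\lfloor N/2\rfloor,\lceil(q+1)\log n/(\kappa\tau)\rceil\}$. For $x\in S$ and large $n$,
$$\|T^j(x)-\Gamma^g_{j\tau}(x)\|\le je^{Lj\tau}n^{-q'}\le\rho/2 .$$
By Lemma 3, outside a set of probability at most $Ce^{-\kappa\tau N/2}+n^{-q}$, the point $\Gamma^g_{j\tau}(x)$ lies in $B(p,\rho/2)$ for some mode $p$. The trajectory then stays there. Outside a further set of probability $\mathrm{err}(g)$, this forces $p=\omega(x)$.

For the remaining $x$, the iterates from step $j$ onward lie in $B(\omega(x),\rho)$, and $\|T^N(x)-\hat p\|\le2\rho e^{-\mu\tau N/2}$. This proves (ii).

Finally, Gronwall's inequality gives
$$\|\Gamma^g_t-\Gamma^f_t\|_\infty\le L^{-1}e^{Lt}\|\nabla g-\nabla f\|_\infty .$$
If $\nabla g\ne\nabla f$, choose $t$ so that the right side equals $\rho/2$. Lemma 3(b) for $f$ and Lemma 3(a) for $g$ give $\mathrm{err}(g)\le Ce^{-\kappa t}$. This is (iii), with exponent $\kappa/L$. ∎

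**Proof of Corollary 1.** Let $W$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. Put
$$g_0=\frac1n\sum_iW_{r_n}(\cdot-x_i),\qquad g=W_{r_n}*g_0 .$$
Thus $g$ is the kernel estimate with kernel $W*W$. Almost surely for large $n$,
$$\|D^j(g_0-f)\|_\infty\le Cr_n^{\beta-j}\qquad(j\le3).$$

This is a standard bound (see Ref. [23]), and we recall the argument. The bias has this order by Taylor's formula. For the random part it suffices, by Lipschitz continuity, to consider $x\in n^{-2}\mathbb Z^m$. The numbers $p_x=\Pr(B(x,r_n))$ have sum $O(n^{2m})$. Only polynomially many exceed $n^{-2m-4}$, and Bernstein's inequality handles those points. With probability $1-O(n^{-2})$ each of the other balls contains at most one sample, and the bound there is immediate.

The same bounds hold for $g$. Also $\|D^{i+j}g\|_\infty\le C_ir_n^{-i}\|D^jg_0\|_\infty$. So $g$ is a pilot with $a=1/(2\beta+m)$, and Theorem 2 applies. ∎

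## 4. Lower bounds

In this section the profile need not be smooth. The centres, their number, the weights and the matrices in (1) are arbitrary, and may be chosen with full knowledge of $f$. Put
$$\varepsilon=\|\hat f-f\|_{C^0(S)} .$$

**Definition 4.** Let $m\ge2$. A critical point $p\in S$ is a *curved saddle* if:

1. $\nabla^2f(p)$ has exactly one positive eigenvalue, with eigenvector $e_+$, and for small $t>0$ the points $p\pm te_+$ lie in different components of $\{f>f(p)\}$.
2. The negative eigenvalue closest to zero is simple, with eigenvector $e_-$.
3. $D^3f(p)[e_-,e_-,e_+]\ne0$.

**Theorem 3.** *Suppose that $f$ has a curved saddle. There is $c>0$, depending only on $f,\lambda,\rho$, such that every estimate of anisotropy at most $\eta$ satisfies*
$$\mathrm{err}_N+\varepsilon^{1/3}+\eta\ge c/N\qquad\text{for all }N\ge1 .$$

**Theorem 4.** *Suppose that $S$ contains a critical point that is not a mode. There are $c,C>0$, depending only on $f,\lambda,\rho$, such that every estimate (1) satisfies*
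$$\mathrm{err}_N+\varepsilon\ge ce^{-CN}\qquad\text{for all }N\ge0 .$$

Combining these theorems with Corollary 1 gives the exponential separation.

**Corollary 2.** *Let $k$ be smooth, and let $f\in C^\beta(\mathbb R^m)$, $\beta>3$, have a curved saddle. Fix a sufficiently small $b>0$. Let $N_n(\eta)$ be the least $N$ for which some estimate (1) on the $n$ samples, of anisotropy at most $\eta$, has $\varepsilon\le n^{-b}$ and $\mathrm{err}_N\le n^{-b}$. Almost surely, as $n\to\infty$,*
$$N_n(\eta)=\Theta(\log n)\ \text{ for each fixed }\eta\in(0,1),\qquad N_n(0)\ge cn^{b/3}.$$

**Remark 6.** By Morse theory, a component of $S$ that contains two modes contains a saddle with property 1. Properties 2 and 3 are open and dense conditions on the derivatives at that saddle. Property 3 says that the cluster boundary bends in the direction $e_-$. For example, if $\phi$ is the standard normal density, then
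$$f(\xi,z)=\tfrac12\phi(\xi)\big[\phi(z-\xi^2-2)+\phi(z-\xi^2+2)\big]$$
has a curved saddle at the origin, for any $\lambda<f(0,0)$.

**Remark 7.** A straight step along a curved boundary drifts across it by about the square of its length. Ref. [7] pointed out that the sum of the squared steps need not dominate the squared total displacement. It does dominate $1/N$ times that quantity, and this is the source of the $1/N$ in Theorem 3.

### 4.1. Isotropic or anisotropic

**Proof of Theorem 3.** We fix small numbers $\theta$, $r$ and $\delta$, in this order. Constants denoted by $C$ do not depend on them. Assume $\eta+\varepsilon^{1/3}\le\delta/N$. We show that $\mathrm{err}_N\ge c/N$. Since $\varepsilon$ is used only as an upper bound, we may take $\varepsilon=(\delta/N)^3$.

*Step 1: the boundary.* Put the saddle at the origin. Use orthonormal coordinates $x=(\xi,\zeta,z)\in\mathbb R\times\mathbb R^{m-2}\times\mathbb R$ in which
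$$\nabla^2f(0)=\operatorname{diag}(-\mu_1,\dots,-\mu_{m-1},\mu_+),\qquad0<\mu_1<\mu_2\le\dots\le\mu_{m-1}.$$
For $m=2$ the coordinate $\zeta$ is absent.

The field $\nabla f$ is $C^2$. By the stable manifold theorem [24], its local stable manifold is an invariant graph $z=\psi(\xi,\zeta)$, with $\psi\in C^2$, $\psi(0)=0$ and $D\psi(0)=0$. Put $u=z-\psi(\xi,\zeta)$. The function $\nabla u^T\nabla f$ vanishes where $u=0$, and its $z$-derivative is $\mu_++O(\|x\|)$. Hence
$$\nabla u^T\nabla f=(\mu_++O(\|x\|))\,u . \tag{15}$$
Expanding (15) to order $\xi^2$ at the points $(\xi,0,\psi(\xi,0))$ gives
$$(\mu_++2\mu_1)\psi_{\xi\xi}(0)=-f_{\xi\xi z}(0)\ne0 .$$
After reversing the $z$-axis if necessary, $u_{\xi\xi}(0)>0$.

Write $d=\|(\xi,\zeta)\|$, and fix $M\ge1$ with $\mu_+M^2\ge2\mu_{m-1}$. Near the origin, $f\ge f(0)+cz^2$ on the two cones $\pm z\ge Md$. With their vertex removed, these cones lie in different components $U_\pm$ of $\{f>f(0)\}$. We work in the box
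$$\mathcal B=\{d\le r,\ |z|\le Mr\}\subset B(0,\rho).$$

*Step 2: one iteration.* We claim that for $x\in\mathcal B$ the step $s=T(x)-x$ satisfies
$$s=t\nabla f(x)+e,\qquad0<t\le\mu_{m-1}^{-1}+C(r+\delta),\qquad\|e\|\le C\big(\eta t+\sqrt{\varepsilon t}\,\big). \tag{16}$$

Add (3) for $w$ and $-w$, where $w$ is an eigenvector for $-\mu_{m-1}$ of length $\varepsilon^{1/3}$. This gives
$$w^TA(x)w\ge2f(x)-f(x+w)-f(x-w)-4\varepsilon\ge\big(\mu_{m-1}-C(r+\delta)\big)\|w\|^2 .$$
So $A(x)\neq0$. By Remark 1, $A(x)=B/t$ with $\|B-I\|\le\eta$, and $t$ obeys the stated bound.

For small $w$, inequality (3) also gives
$$(\nabla\hat f(x)-\nabla f(x))^Tw\le2\varepsilon+C\|w\|^2/t .$$
Taking $\|w\|=\sqrt{\varepsilon t}$, we get $\|\nabla\hat f(x)-\nabla f(x)\|\le C\sqrt{\varepsilon/t}$. Since $s=tB^{-1}\nabla\hat f(x)$, this proves (16). For $\delta\le r^2$ it follows that
$$\|e\|\le C(tr^2+\varepsilon/r^2),\qquad\|s\|\le C(tr+\varepsilon/r^2). \tag{17}$$
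In particular $\|T(x)\|\le Cr$ for small $\delta$.

*Step 3: three inequalities.* A superscript $+$ denotes the value at $T(x)$. We use $\nabla f(x)=\nabla^2f(0)x+O(\|x\|^2)$.

The bound on $t$ implies $|1-t\mu_i|\le1-t\mu_1/2$ for $1\le i\le m-1$. Thus
$$d^+\le(1-t\mu_1/2)d+Ctr^2+C\varepsilon/r^2,$$
and for small $r$,
$$d^+\le\max(d,r/2)+C\varepsilon/r^2 . \tag{18}$$

Next let $Z=\max(0,\|\zeta\|-\theta|\xi|-\theta|z|)$. We claim that
$$Z^+\le Z+3\|e\| . \tag{19}$$
For $m=2$ we have $Z=0$. Otherwise fix $\mu_1<\mu''<\mu'<\mu_2$. The bound on $t$ implies $|1-t\mu_i|\le1-t\mu'$ for $i\ge2$. Hence
$$\|\zeta^+\|-\theta|\xi^+|-\theta|z^+|\le(1-t\mu'')\big(\|\zeta\|-\theta|\xi|-\theta|z|\big)-c\theta t\|x\|+Ct\|x\|^2+3\|e\| .$$
For $r$ small compared with $\theta$, this gives (19).

Finally, expand $u(x+s)$ to second order. Since $u_{\xi\xi}(0)>0$ and $u$ is linear in $z$, the second-order remainder is at least $cs_\xi^2-C\|s_\zeta\|^2$. By (16), this is at least
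$$ct^2\xi^2-Ct^2\big(\|\zeta\|^2+\|x\|^4\big)-C\|e\|^2 .$$
In $\mathcal B$ we have
$$\|\zeta\|^2\le4\theta^2\|x\|^2+2Z^2,\qquad\|x\|^4\le Cr^2\|x\|^2,\qquad\|x\|^2\le C(\xi^2+u^2+Z^2).$$
For small $\theta$ and $r$, the remainder is therefore at least $c_1t^2\xi^2-Ct(u^2+Z)-C\|e\|$, with $c_1>0$. We treat the linear term by (15), and absorb $-Ctu^2$ in the coefficient of $u$. The result is
$$u^+\ge(1+t\tilde\mu)u+c_1t^2\xi^2-CtZ-C\|e\|, \tag{20}$$
where $\tilde\mu=\tilde\mu(x)\in[\mu_+/2,2\mu_+]$.

*Step 4: crossing the boundary.* Start at a point $y_0$ with
$$r/4\le\xi_0\le r/3,\qquad\|\zeta_0\|\le\theta r/4,\qquad-c_2r^2/N<u_0<0, \tag{21}$$
where $c_2\le1$ is chosen below. These points form a set of probability at least $c/N$. They satisfy $d_0\le r/2$, $|z_0|\le r/2$ and $Z_0=0$.

Suppose that the orbit first leaves $\mathcal B$ at step $N'\le N$. Since $N\varepsilon\le\delta$, inequality (18) gives $d_{N'}\le r$. Hence $|z_{N'}|>Mr$. We show that $z_{N'}$ is positive.

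Let $\Pi_j=\prod_{i<j}(1+t_i\tilde\mu_i)$. All sums below have indices less than $N'$. Telescoping gives
$$\sum_{j\ge i}\frac{t_j}{\Pi_{j+1}}\le\frac{2}{\mu_+\Pi_i}.$$
By (19), $Z_j\le3\sum_{i<j}\|e_i\|$. Using also (16) and the Cauchy–Schwarz inequality, we get
$$\sum_j\frac{t_jZ_j+\|e_j\|}{\Pi_{j+1}}\le C\sum_j\frac{\|e_j\|}{\Pi_{j+1}}\le C\big(\eta+\sqrt{\varepsilon N}\,\big)\le\frac{C\delta}N .$$
Dividing (20) by $\Pi_{j+1}$ and summing now yields
$$\frac{u_{N'}}{\Pi_{N'}}\ge u_0+c_1\sum_j\frac{t_j^2\xi_j^2}{\Pi_{j+1}}-\frac{C\delta}N . \tag{22}$$

By (17), $\|y_j-y_0\|\le Cr\sum_{i<j}t_i+C\delta/r^2$. So there is a constant $t_*>0$ such that $\|y_j-y_0\|\le r/8$ as long as $\sum_{i<j}t_i<t_*$. Such points lie in $\mathcal B$. There is therefore a first index $j_*\le N'$ with $\sum_{i<j_*}t_i\ge t_*$.

For $j<j_*$ we have $\xi_j\ge r/8$ and $\Pi_{j+1}\le C$. Also $\sum_{j<j_*}t_j^2\ge t_*^2/N$. The middle term of (22) is thus at least $3c_2r^2/N$, for a suitable constant $c_2$. If $C\delta\le c_2r^2$, then $u_{N'}>0$. Since $|\psi|\le Cr^2<Mr$, we conclude that $z_{N'}>Mr$.

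*Step 5: the error.* The exit point lies in $U_+$, and $f(y_{N'})\ge f(0)+cr^2>f(0)+2\varepsilon$. By (4), $\hat f\ge\hat f(y_{N'})>f(0)+\varepsilon$ on the whole polygon joining the later iterates. This polygon cannot meet $\{f=f(0)\}$, so $y_N\in U_+$. In every case, then, $y_N\in\mathcal B\cup U_+$.

Along the true flow from $y_0$, equation (15) shows that $u$ stays negative and grows exponentially in modulus while the trajectory is in $\mathcal B$. Also $\dot d<0$ where $d=r$. The trajectory therefore leaves through $z=-Mr$, and $\omega(y_0)\in U_-$.

For almost every $y_0$ this destination is a mode. The ball $B(\omega(y_0),\rho)$ is disjoint from $\mathcal B$. It is also disjoint from $U_+$, because all its points flow to $\omega(y_0)\in U_-$. Almost every point in (21) thus counts towards $\mathrm{err}_N$. ∎

### 4.2. Arbitrary local structure

**Proof of Theorem 4.** Let $p\in S$ be a critical point that is not a mode. Choose $0<\rho_1\le\rho$ and $\delta>0$ so that $f\ge\lambda+3\delta$ on $B(p,\rho_1)$. We may assume $\varepsilon\le\delta$.

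Let $x\in B(p,\rho_1)$, and let $w$ be a unit vector, with its sign chosen so that $\nabla\hat f(x)^Tw\ge0$. The ray from $x$ in direction $w$ meets $\{f=\lambda\}$ within distance $\operatorname{diam}S$. There $\hat f\le\lambda+\delta$, while $\hat f(x)\ge\lambda+2\delta$. By (3),
$$w^TA(x)w\ge\kappa_1:=2\delta/(\operatorname{diam}S)^2 .$$

By (4), the segment from $x$ to $T(x)=x+s$ cannot meet $\{f=\lambda\}$, so it lies in $S$. For $0\le t\le1$, inequality (4) and Taylor's formula for $f$ give
$$\tfrac12\kappa_1t\|s\|^2\le2\varepsilon+Lt\|x-p\|\,\|s\|+\tfrac12Lt^2\|s\|^2,$$
where now $L=\|f\|_{C^3}$. Taking $t=\min(1,\kappa_1/(2L))$, we get $\|s\|\le C(\|x-p\|+\sqrt\varepsilon)$. Hence, for a constant $C_3>1$,
$$\|T(x)-p\|+\sqrt\varepsilon\le C_3\big(\|x-p\|+\sqrt\varepsilon\big).$$

Put $r=\rho_1C_3^{-N}/2$. If $\sqrt\varepsilon>r$, the theorem holds. Otherwise every orbit starting in $B(p,r)$ is still in $B(p,\rho_1)$ after $N$ steps. Almost all of these starting points have a mode as their true destination. So $\mathrm{err}_N\ge\lambda\operatorname{vol}B(p,r)\ge cC_3^{-mN}$. ∎

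## 5. Conclusion and discussions

Under the smoothness and nondegeneracy conditions above, we have given an answer to the question of Li, Hu and Wu on the choice of local structure. The weights and scales can be chosen to reproduce an accurate density estimate while the steps stay large. The shapes can be chosen to keep those steps on the gradient lines. The iteration is unchanged and keeps its ascent property. For densities with a curved saddle, any fixed positive amount of anisotropy lowers the number of iterations needed for polynomial accuracy from a power of $n$ to the optimal order $\log n$.

The results are asymptotic and concern a fixed upper level set. The constants depend on the density and the dimension, and we make no claim about performance at practical sample sizes. We count iterations, not the work of computing the weights. The lower bounds concern one budget $N$ for all starting points. They do not bound the average number of iterations per point, and they do not apply to other algorithms, such as a higher-order integrator run on the pilot. We do not know whether unequal weights are necessary for the logarithmic bound.

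## References

[1] K. Fukunaga, L.D. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, IEEE Trans. Inform. Theory 21 (1975) 32–40.

[2] Y. Cheng, Mean shift, mode seeking, and clustering, IEEE Trans. Pattern Anal. Mach. Intell. 17 (1995) 790–799.

[3] D. Comaniciu, P. Meer, Mean shift: a robust approach toward feature space analysis, IEEE Trans. Pattern Anal. Mach. Intell. 24 (2002) 603–619.

[4] D. Comaniciu, V. Ramesh, P. Meer, The variable bandwidth mean shift and data-driven scale selection, in: Proc. ICCV, 2001.

[5] D. Comaniciu, An algorithm for data-driven bandwidth selection, IEEE Trans. Pattern Anal. Mach. Intell. 25 (2003) 281–288.

[6] J. Wang, B. Thiesson, Y. Xu, M. Cohen, Image and video segmentation by anisotropic kernel mean shift, in: Proc. ECCV, 2004.

[7] X. Li, Z. Hu, F. Wu, A note on the convergence of the mean shift, Pattern Recognition 40 (2007) 1756–1762.

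[8] R. Yamasaki, T. Tanaka, Convergence analysis of mean shift, arXiv:2305.08463.

[9] C. Améndola, J.I. Rodriguez, A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite, arXiv:2608.28558.

[10] A. Okuno, Unconditional finiteness of the number of critical points of Gaussian mixture densities, arXiv:2608.30334.

[11] E. Arias-Castro, D. Mason, B. Pelletier, On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm, J. Mach. Learn. Res. 17 (2016), with errata.

[12] E. Arias-Castro, W. Qiao, Clustering by hill-climbing: consistency results, arXiv:2202.09023.

[13] M. Azizyan, Y.-C. Chen, A. Singh, L. Wasserman, Risk bounds for mode clustering, arXiv:1505.00482.

[14] Y.-C. Chen, C.R. Genovese, L. Wasserman, Statistical inference using the Morse–Smale complex, arXiv:1506.08826.

[15] M.Á. Carreira-Perpiñán, Acceleration strategies for Gaussian mean-shift image segmentation, in: Proc. CVPR, 2006.

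[16] J.E. Chacón, Mixture model modal clustering, arXiv:1609.04721.

[17] M. Fashing, C. Tomasi, Mean shift is a bound optimization, IEEE Trans. Pattern Anal. Mach. Intell. 27 (2005) 471–474.

[18] C.J. Stone, Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives, in: Recent Advances in Statistics, Academic Press, 1983.

[19] W. Kruijer, J. Rousseau, A. van der Vaart, Adaptive Bayesian density estimation with location-scale mixtures, Electron. J. Stat. 4 (2010) 1225–1257.

[20] T. Hangelbroek, A. Ron, Nonlinear approximation using Gaussian kernels, J. Funct. Anal. 259 (2010) 203–219.

[21] H.N. Mhaskar, F.J. Narcowich, J.D. Ward, Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature, Math. Comp. 70 (2001) 1113–1130.

[22] R.I. McLachlan, G.R.W. Quispel, N. Robidoux, Geometric integration using discrete gradients, Philos. Trans. R. Soc. Lond. A 357 (1999) 1021–1045.

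[23] E. Giné, A. Guillou, Rates of strong uniform consistency for multivariate kernel density estimators, Ann. Inst. H. Poincaré Probab. Statist. 38 (2002) 907–921.

[24] G. Teschl, Ordinary Differential Equations and Dynamical Systems, American Mathematical Society, 2012, Section 9.2.
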